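# Can consistency and asymptotic efficiency be shared? The conflict between AIC and BIC at a fixed regression function

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In order selection, BIC finds the true model when the regression function has finite order, and AIC is asymptotically efficient when it does not. The known conflict between them concerns worst-case risk, and several procedures have both properties at a fixed function under extra conditions. We show that such conditions cannot be dropped. We consider an infinite nested list of Gaussian linear models, dense in a Banach space of functions, with a nondegenerate design. Every consistent rule then has unbounded inefficiency at all fixed functions outside a meagre set. With known error variance, we find the exact exponential trade-off between pointwise efficiency and overfitting. Among selection rules that are efficient at every function of infinite order, AIC has the best possible overfitting exponent, $(1-\log 2)/2\approx0.153$. Averaging least squares fits raises the best exponent to about $0.313$. We also characterise the classes of functions on which a locally uniformly consistent rule can be efficient, and show that AIC with a tolerance does as well as any such rule. The impossibility extends to Bayesian model averaging with fixed priors of full support, and to order selection in Gaussian autoregression.

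*Some key words*: AIC; Asymptotic efficiency; Baire category; BIC; Consistency; Model averaging; Overfitting.

## 1. INTRODUCTION

### 1·1. *Motivation*

The classical arguments for BIC (Schwarz, 1978) and for AIC (Akaike, 1973) both hold the regression function fixed while the sample size grows. If the function belongs to a candidate model, BIC eventually selects the smallest such model. If it belongs to none, AIC eventually estimates it as well as the best candidate does. The two statements concern disjoint sets of functions, so it is natural to look for one procedure that satisfies both.

Yang (2005) proved that consistency is incompatible with a different property of AIC, its minimax-rate optimality. The unfavourable function in that theorem changes with the sample size, and the relevance of such sequences has been disputed (Casella & Consonni, 2009). Later work has suggested that the conflict can be avoided when the function is fixed; see § 1·4.

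We ask three questions about fixed functions. Can the two classical properties be shared in full? If not, how close to consistency can an efficient rule come? And how much efficiency can a consistent rule keep? We answer them for nested Gaussian linear models with known variance, the third for rules whose consistency is locally uniform.

### 1·2. *Formulation of the problem*

We observe
$$Y_i=f(x_i)+\varepsilon_i\quad(i=1,\ldots,n),$$
with independent standard normal errors and deterministic design points, which may depend on $n$. Treating the variance as known only strengthens our negative results; our constructions use it. Model $k$ is the span $\mathcal F_k$ of regressors $\varphi_1,\ldots,\varphi_k$. The *order* of $f$ is the smallest $k\ge1$ with $f\in\mathcal F_k$, and is infinite if there is none. We identify a function with its vector of values at the design points when convenient, and write $\|f\|_n^2=\sum_i f(x_i)^2$.

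*Assumption* 1. The regression function ranges over a Banach space $(\mathcal B,\|\cdot\|)$ of real functions such that:

(i) $|f(x)|\le\|f\|$ for all $f\in\mathcal B$ and all $x$;

(ii) $\varphi_1,\varphi_2,\ldots$ are linearly independent and their span is dense in $\mathcal B$;

(iii) $\liminf_n n^{-1}\|f\|_n^2>0$ for every nonzero $f\in\mathcal B$.

Polynomial regression with $x_i=i/n$ and $\mathcal B=C^r[0,1]$ is an example, for any $r\ge0$.

The candidates are the models $1,\ldots,K_n$, where $K_n\to\infty$ and the first $K_n$ regressors are linearly independent at the design points. Let $M_k$ be the projection matrix of model $k$. Its squared bias, loss and risk are
$$B_n(k)=\|f-M_kf\|_n^2,\qquad L_n(k)=\|M_kY-f\|_n^2,\qquad R_n(k)=B_n(k)+k .$$
The benchmark is $R_n^*=R_n^*(f)=\min_{k\le K_n}R_n(k)$. With known variance, AIC minimises
$$C(k)=\|Y-M_kY\|_n^2+2k .$$
A selection rule $\hat k$ is identified with the estimator $M_{\hat k}Y$. All procedures may be randomised.

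### 1·3. *Consistency and asymptotic efficiency*

A rule is *consistent* if $\mathrm{pr}_f(\hat k=k)\to1$ whenever $f$ has finite order $k$.

**DEFINITION 1.** *Let $\rho\ge1$. An estimator $\hat f$ is $\rho$-efficient at a function $f$ of infinite order if, for every $c>\rho$,*
$$\mathrm{pr}_f(\|\hat f-f\|_n^2>cR_n^*)\to0 .$$
*It is grossly inefficient at a function $f$ if the upper limit of this probability is $1$ for every $c>0$.*

At a function of infinite order, $R_n^*\to\infty$ and $\min_kL_n(k)/R_n^*\to1$ in probability. Thus $1$-efficiency, which we simply call efficiency, is the usual asymptotic loss efficiency. It holds for AIC at every such function (Shibata, 1981; Li, 1987), as Theorem 2 below also shows. Gross inefficiency implies that the ratio of the risk to $R_n^*$ is unbounded, so that even the rate of convergence is lost.

### 1·4. *Earlier attempts to share the two properties*

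Criteria with deterministic penalties are analysed by Shao (1997). Data-dependent procedures that are consistent in the finite-dimensional case and efficient in the infinite-dimensional case were developed by Liu & Yang (2011) and Zhang & Yang (2015) for regression, and by Ing (2007) and Ding et al. (2018a) for autoregression; Ding et al. (2018b) give a survey. These results impose further conditions in the infinite-dimensional case, such as regular behaviour of the approximation errors. The efficiency of AIC needs no such condition.

Other work changes the measure of performance. The switch distribution of van Erven et al. (2012) combines consistency with optimal rates for cumulative risk. For two nested exponential families, van der Pas & Grünwald (2018) show that it misses the minimax rate at a given sample size by a factor of order $\log\log n$.

Our lower bounds start from the local perturbation argument of Yang (2005) and Leeb & Pötscher (2008). We combine it with Baire's theorem, used in statistics by Freedman (1965) among others; related topological ideas in testing appear in Cover (1973) and Dembo & Peres (1994). The limiting distribution of the order chosen by a constant penalty was studied by Shibata (1976), Woodroofe (1982) and Zhang (1992). We use their random-walk viewpoint, but optimise over all rules.

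## 2. CAN CONSISTENCY AND ASYMPTOTIC EFFICIENCY BE SHARED?

A set is meagre if it is a countable union of nowhere dense sets. The complement of a meagre subset of $\mathcal B$ is dense, and the functions of finite order form a meagre set.

**THEOREM 1.** *Under Assumption* 1, *every consistent selection rule is grossly inefficient at every $f\in\mathcal B$ outside a meagre set. In particular, no consistent rule is $\rho$-efficient at every function of infinite order, for any finite $\rho$.*

So, however a consistent rule is constructed, there is a dense set of fixed functions at which AIC is efficient and the rule is worse than AIC by an unbounded factor.

The reason is that a pointwise guarantee valid at every function of infinite order must, by Baire's theorem, hold with some uniformity on a ball. That ball contains functions of finite order, and near them consistency rules out uniformity.

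*Remark* 1. The space $\mathcal B$ may consist of very smooth functions, so smoothness does not help.

*Remark* 2. The theorem also holds for any countable list of linear models whose candidates include $\mathcal F_1,\ldots,\mathcal F_{K_n}$, such as the list of all finite subsets of the regressors. A dense subset of $\mathcal F_k$ lies in no listed model other than those containing $\mathcal F_k$, and the proof uses consistency only at such points. Enlarging the list can only lower the benchmark.

*Remark* 3. The failure is asserted along a subsequence of sample sizes, and on a set that is large in the topological sense. We show in § 4 that this set can be made null for any one given prior.

## 3. HOW CLOSE TO CONSISTENCY CAN AN EFFICIENT RULE COME?

Theorem 1 says that a rule with bounded inefficiency must sometimes overfit. We now determine by how much.

For $\rho\ge1$, let $p=p(\rho)$ be the root in $(0,1)$ of
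$$1-p=e^{-(1+\rho)p},\tag{1}$$
and put
$$\beta=\tfrac12(\rho-1)p,\qquad\gamma_0=\tfrac12(1-\log2).$$
The root increases with $\rho$, and $p(1)\approx0.797$.

For $b\ge0$, let $\delta(\rho,b)$ select the smallest $k$ such that
$$C(k)\le C(m)+(\rho-1)m+b\quad\text{for all }k\le m\le K_n.\tag{2}$$
Then $\delta(1,0)$ is AIC, and $\delta(1,b)$ selects the smallest model whose AIC value is within $b$ of the minimum. Selecting the smallest model that passes comparisons with all larger ones is an idea of Lepski (1990); see also Spokoiny & Willrich (2019). The point here is that the thresholds in (2) are optimal.

**THEOREM 2.** *Suppose that Assumption* 1 *holds, and let $\rho\ge1$.*

(i) *The rule $\delta(\rho,b)$ satisfies, for every $f$ and $n$,*
$$E_f\{L_n(\hat k)-\rho R_n^*-b\}_+\le c_\rho(\rho R_n^*+b)^{1/2},\tag{3}$$
*where $c_\rho$ depends only on $\rho$. For fixed $b$ it is therefore $\rho$-efficient at every function of infinite order. If $g$ has finite order $k$, then, for every $n$ and $\ell\ge k$,*
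$$\mathrm{pr}_g(\hat k>\ell)\le\exp\{-\gamma_0(\ell-k)-\beta\ell-pb/2\}.\tag{4}$$

(ii) *Let $\hat k$ be any selection rule that is $\rho$-efficient at every function of infinite order. For every $\epsilon>0$ there is a dense open set $U\subset\mathcal B$ such that, for every $g\in U$ of finite order $k$ and every $\ell\ge k$,*
$$\liminf_{n\to\infty}\mathrm{pr}_g(\hat k>\ell)\ge\exp\{-\gamma_0(\ell-k)-(\beta+\epsilon)\ell\}.\tag{5}$$

Say that a rule *attains the overfitting exponent* $\gamma$ if, for every $g$ of finite order, $\limsup_n\mathrm{pr}_g(\hat k>\ell)=O(e^{-\gamma\ell})$ as $\ell\to\infty$.

**COROLLARY 1.** *Under Assumption* 1, *the largest overfitting exponent attained by a selection rule that is $\rho$-efficient at every function of infinite order is*
$$\tfrac12\{1-\log2+(\rho-1)p(\rho)\}.$$
*For $\rho=1$ it is attained by AIC.*

The tendency of AIC to overfit is usually counted against it. On the exponential scale, Corollary 1 shows that this tendency is exactly what efficiency requires, and that no data-dependent penalty can reduce it. Also, (3) and (4) hold in finite samples, whereas (5) assumes only pointwise asymptotic efficiency. Weakening a uniform requirement to a pointwise one therefore does not improve the exponent.

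*Remark* 4. By (4), for every $\alpha>0$ some rule is efficient at all functions of infinite order and overfits with probability at most $\alpha$ at all functions of finite order. This is impossible in the limit $\alpha=0$. By (5) with $\ell=k$, the limiting error probability cannot even decrease geometrically in the true order.

*Remark* 5. If an inefficiency $\rho>1$ is accepted, the best geometric decrease in the true order is $e^{-\beta k}$; for example, $\beta\approx0.470$ at $\rho=2$. Replacing the penalty $2k$ by $\lambda k$ does not achieve this. That criterion overfits with limiting probability at least $\mathrm{pr}(\chi^2_1>\lambda)$, whatever the true order.

*Remark* 6. The set $U$ cannot in general be all of $\mathcal B$. Use $\delta(1,\log n)$ when it selects an order at most $k_0$, and AIC otherwise. This rule is efficient at every function of infinite order and consistent at all orders up to $k_0$. Part (ii) also holds, with the same proof, if the hypothesis is $\limsup_nE_fL_n(\hat k)/R_n^*\le\rho$ at every function of infinite order.

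## 4. HOW MUCH EFFICIENCY CAN A CONSISTENT RULE KEEP?

By Theorem 1, any result on sharing the two properties must exclude some functions. We now find the condition that is needed.

**DEFINITION 2.** *A consistent rule is locally uniformly consistent if, for all $k$ and $r$,*
$$\sup\{\mathrm{pr}_g(\hat k>k):g\in\mathcal F_k,\ \|g\|\le r\}\to0 .$$

Only overfitting is controlled uniformly here, and BIC has this property. For $a>0$, let $k_n(a)$ be the smallest $k$ with $R_n(k)\le\max(a,R_n^*)$. It depends on $f$.

**THEOREM 3.** *Under Assumption* 1, *the following hold.*

(i) *If $b_n\to\infty$ and $b_n/n\to0$, then $\delta(1,b_n)$ is locally uniformly consistent.*

(ii) *Let $\mathcal S$ be any class of functions of infinite order, and let $\rho\ge1$. Some locally uniformly consistent rule is $\rho$-efficient throughout $\mathcal S$ if and only if there is a sequence $a_n\to\infty$ such that*
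$$\limsup_{n\to\infty}R_n\{k_n(a_n)\}/R_n^*\le\rho\quad\text{for every }f\in\mathcal S.\tag{6}$$

(iii) *For every locally uniformly consistent rule there is a sequence $b_n$ as in* (i) *such that, for all $\rho\ge1$ and all $f$ of infinite order, $\delta(1,b_n)$ is $\rho$-efficient at $f$ whenever the given rule is.*

In terms of pointwise asymptotic efficiency, therefore, every locally uniformly consistent rule is matched by one of a very simple kind: compute AIC and take the smallest model within a slowly growing tolerance of the minimum. This resembles the one-standard-error rule of Breiman et al. (1984).

Condition (6) holds with $\rho=1$ if every $f\in\mathcal S$ has $R_n^*(f)\ge a_n$ for all large $n$, where how large may depend on $f$. No regular decay of the approximation errors is needed, and $a_n$ may grow arbitrarily slowly.

Such a sequence exists almost surely under any probability measure $\Pi$ on the functions of infinite order. Choose increasing $n_r$ with $\Pi(\inf_{n\ge n_r}R_n^*<r)\le2^{-r}$, set $a_n=r$ for $n_r\le n<n_{r+1}$, and apply the Borel–Cantelli lemma. This helps to explain how the positive results in § 1·4 can cover many natural examples although none can cover all functions.

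## 5. COMBINING MODELS IMPROVES THE TRADE-OFF BUT DOES NOT REMOVE IT

A combining method estimates $f$ by $\sum_jW_jM_jY$, with data-dependent weights that are nonnegative and sum to one. We measure overfitting by $E_g(\sum_{j>\ell}W_j)$, which equals $\mathrm{pr}_g(\hat k>\ell)$ for a selection rule, and define the overfitting exponent accordingly.

With $p$ as in (1), let $t>0$ solve $t(1+t)=p$, and put
$$v=1/(1+t),\qquad\gamma_1=t-\tfrac12\log(1+t).$$
For $j\le\ell$, consider the average of two fits and its Mallows criterion, as used for model averaging by Hansen (2007):
$$\hat f_{j,\ell}=vM_jY+(1-v)M_\ell Y,\qquad C(j,\ell)=\|Y-\hat f_{j,\ell}\|_n^2+2\{vj+(1-v)\ell\}.\tag{7}$$
Let $\hat\ell$ be the smallest $\ell$ such that
$$\min_{j\le\ell}C(j,\ell)\le C(m)+(\rho-1)m\quad\text{for all }\ell\le m\le K_n,\tag{8}$$
and let $\hat\jmath$ minimise $C(j,\hat\ell)$ over $j\le\hat\ell$.

**THEOREM 4.** *Suppose that Assumption* 1 *holds, and let $\rho\ge1$.*

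(i) *The combining method $\hat f_{\hat\jmath,\hat\ell}$ is $\rho$-efficient at every function of infinite order. If $g$ has finite order $k$, then, for every $n$ and $\ell\ge k$,*
$$E_g\Big(\sum_{j>\ell}W_j\Big)\le\exp\{-\gamma_1(\ell-k)-\beta\ell\}.$$

(ii) *Let a combining method be $\rho$-efficient at every function of infinite order. For every $\epsilon>0$ there is a dense open set $U$ such that, for every $g\in U$ of finite order and all sufficiently large $\ell$,*
$$\liminf_{n\to\infty}E_g\Big(\sum_{j>\ell}W_j\Big)\ge\exp\{-(\gamma_1+\beta+\epsilon)\ell\}.$$

The best exponent for combining is thus $\gamma_1+\beta$, against $\gamma_0+\beta$ for selection. At $\rho=1$ these are about $0.313$ and $0.153$. An average of two models with fixed weights already obtains the whole gain. The exponent stays finite, however, and the conflict with consistency remains.

**THEOREM 5.** *Under Assumption* 1, *each of the following estimators is grossly inefficient at every $f$ outside a meagre set:*

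(i) *a combining method for which $W_k\to1$ in probability whenever the true function has finite order $k$;*

(ii) *the posterior mean under a prior on $\mathcal B$, not depending on $n$, that gives positive probability to the functions of finite order in every nonempty open set;*

(iii) *any estimator with $\limsup_nE_g\|\hat f-g\|_n^2\le k$ whenever $g$ has finite order $k$.*

Part (i) concerns consistency in weighting, as defined by Yang (2005). Part (ii) covers Bayesian model averaging with positive model probabilities and positive densities within the models. It needs no smoothness or tail condition on the priors.

The hypothesis of (iii) holds for BIC. Its probability of underfitting is exponentially small, and overfitting adds at most $\sum_mE(\chi^2_m;\,\chi_m^2\ge m\log n)\to0$ to its risk. Together with (3), this gives the following.

**COROLLARY 2.** *Under Assumption* 1, *no estimator has risk at most $1+o(1)$ times the smaller of the risks of AIC and BIC at every fixed $f\in\mathcal B$.*

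## 6. THE CONFLICT IS NOT CONFINED TO REGRESSION

The exact exponents above are proved only for Gaussian regression. The impossibility itself needs much less.

Let $\Theta$ be a nonempty open subset of a Banach space in which nested $k$-dimensional subspaces $\mathcal F_k$, $k\ge1$, have dense union. The data have law $P_{n,\theta}$. Fitting model $k\le K_n$, where $K_n\to\infty$, gives $\hat\theta_k\in\mathcal F_k$, with nonnegative loss $L(\theta,\hat\theta_k)$.

*Assumption* 2. The law $P_{n,\theta}$ is continuous in $\theta$ in total variation, and $L(\theta,a)$ is continuous in $\theta$. For each $g\in\Theta$ of finite order $k$ there are $\varphi\in\mathcal F_{k+1}$ and $c_g>0$ such that, for every $\lambda>0$ and $\theta_n=g+\lambda\varphi/\sqrt n$:

(i) $P_{n,\theta_n}$ is contiguous with respect to $P_{n,g}$;

(ii) $nL(\theta_n,a)\ge c_g\lambda^2$ for all $a\in\mathcal F_k$, when $n$ is large;

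(iii) under $P_{n,\theta_n}$, $nL(\theta_n,\hat\theta_{k+1})$ has a limit distribution that does not depend on $\lambda$.

**THEOREM 6.** *Under Assumption* 2, *for every consistent rule $\hat k$, every $\theta$ outside a meagre subset of $\Theta$ and every $c>0$,*
$$\limsup_{n\to\infty}P_{n,\theta}\Big\{L(\theta,\hat\theta_{\hat k})>c\min_{k\le K_n}L(\theta,\hat\theta_k)\Big\}=1.$$

Consider the stationary Gaussian autoregression $X_i=\sum_{j\ge1}\theta_jX_{i-j}+\varepsilon_i$. Let $\Theta$ be the open set of $\theta\in\ell_1$ for which $1-\sum_j\theta_jz^j$ has no zero in $|z|\le1$. Fit by least squares, and let $L$ be the excess mean squared error of one-step prediction on an independent realisation.

The spectral density is positive and depends continuously on $\theta$ in the supremum norm. This gives the continuity requirements, and gives (ii) with $\varphi$ the $(k+1)$th coordinate vector. Conditions (i) and (iii) follow from the local asymptotic normality of finite autoregressions (Kreiss, 1987) and the regularity of least squares in the Gaussian case.

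Shibata (1980) proved that AIC is asymptotically efficient at every $\theta\in\Theta$ of infinite order when $K_n\to\infty$ and $K_n=o(n^{1/2})$. By Theorem 6, no consistent order selector has that property.

## APPENDIX

### *Proofs*

*Preliminaries.* Apply Gram–Schmidt orthonormalisation to the regressors at the design points, obtaining $u_1,\ldots,u_{K_n}\in\mathbb R^n$. Write $\theta_i=u_i'f$, $z_i=u_i'\varepsilon$ and $y_i=\theta_i+z_i$. The $z_i$ are independent standard normal variables. We often omit the subscript $n$.

For every finite-dimensional subspace $\mathcal G\subset\mathcal B$ there is $c_{\mathcal G}>0$ such that, for all large $n$,
$$\|g\|_n^2\ge c_{\mathcal G}\,n\|g\|^2\quad(g\in\mathcal G).\tag{A1}$$
Otherwise, by compactness and Assumption 1(i), some unit vector of $\mathcal G$ would violate Assumption 1(iii).

Applying (A1) to the span of $f$ and $\mathcal F_k$ gives $\liminf_nB_n(k)/n>0$ whenever $f\notin\mathcal F_k$. Since $R_n^*\ge\min\{k,B_n(k)\}$ for every $k\le K_n$, we have $R_n^*\to\infty$ at functions of infinite order. Assumptions 1(i) and 1(ii) give $R_n^*=o(n)$ for every $f$.

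For any event $D$ and any two mean vectors $f$ and $g$, the Cauchy–Schwarz inequality gives
$$\mathrm{pr}_f(D)\le\exp(\|f-g\|_n^2/2)\,\mathrm{pr}_g(D)^{1/2}.\tag{A2}$$

For an estimator $\hat f$, a number $c>0$ and a positive integer $N$, define
$$\mathcal E(c,N)=\big\{f\in\mathcal B:\ \mathrm{pr}_f\{\|\hat f-f\|_n^2\le cR_n^*(f)\}\ge1/N\text{ for all }n\ge N\big\}.$$

**LEMMA A1.** *Each $\mathcal E(c,N)$ is closed. If $\hat f$ is $\rho$-efficient at every function of infinite order and $c>\rho$, then the union over $N$ of the interiors of $\mathcal E(c,N)$ is dense.*

*Proof.* Fix $n$ and let $f_r\to f$. Let $D_r$ and $D$ be the events in the definition for $f_r$ and $f$. By continuity of the loss and of $R_n^*$ in the function, $\limsup_rD_r\subset D$. The laws of $Y$ converge in total variation, so
$$\limsup_r\mathrm{pr}_{f_r}(D_r)=\limsup_r\mathrm{pr}_f(D_r)\le\mathrm{pr}_f(D).$$
This proves closedness. Under the efficiency hypothesis, the closed sets $\mathcal E(c,N)$ and $\mathcal F_k$, for $N,k\ge1$, cover $\mathcal B$. By Baire's theorem their interiors have dense union, and each $\mathcal F_k$ has empty interior. □

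By Markov's inequality, the covering also holds under the risk hypothesis of Remark 6.

**LEMMA A2.** *Suppose that every nonempty open $U\subset\mathcal B$ admits a $k$ with the following property. For each $\epsilon>0$ there is a compact $G\subset U\cap\mathcal F_k$ such that, for infinitely many $n$, some $g_n\in G$ satisfies*
$$\mathrm{pr}_{g_n}(|u_{k+1}'\hat f|>1)\le\epsilon .$$
*Then $\hat f$ is grossly inefficient outside a meagre set.*

*Proof.* The set at which $\hat f$ is not grossly inefficient is the union of the $\mathcal E(c,N)$ over positive integers $c$ and $N$. It suffices to show that each has empty interior.

Suppose that $\mathcal E(c,N)$ contains a nonempty open $U$. Take $k$ from the hypothesis and set $\lambda=1+\{2c(k+1)\}^{1/2}$. Choose $\epsilon$ with $e^{\lambda^2/2}\epsilon^{1/2}<1/N$, and take the corresponding $G$ and $g_n$.

Let $h_n\in\mathcal F_{k+1}$ have vector of values $\lambda u_{k+1}$. By (A1), $\|h_n\|\to0$, so $f_n=g_n+h_n\in U$ for large $n$ in the subsequence. We have $R_n^*(f_n)\le k+1$. If $|u_{k+1}'\hat f|\le1$, the loss at $f_n$ is at least $(\lambda-1)^2>c(k+1)$. Hence, by (A2),
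$$1/N\le\mathrm{pr}_{f_n}(|u_{k+1}'\hat f|>1)\le e^{\lambda^2/2}\epsilon^{1/2}<1/N,$$
a contradiction. □

*Proof of Theorem* 1. A nonempty open set contains a function $g$ of some finite order $k$. On $\{\hat k=k\}$ we have $u_{k+1}'\hat f=0$. Apply Lemma A2 with $G=\{g\}$. □

The next lemma is a deviation bound of a familiar kind; compare Kneip (1994). In it, $v$ in (7) may be any number in $[0,1)$, and $L(j,\ell)$ and $R(j,\ell)$ denote the loss and risk of $\hat f_{j,\ell}$. The pair $(j,j)$ corresponds to model $j$.

**LEMMA A3.** *For $0<\eta\le1/2$ there are random variables $A$ and $\xi\ge0$, with $E\xi\le c_v/\eta$ and $c_v$ depending only on $v$, such that, for all $j\le\ell\le K_n$,*
$$\max\{|L(j,\ell)-R(j,\ell)|,\ |C(j,\ell)-A-R(j,\ell)|\}\le\eta R(j,\ell)+\xi .$$

*Proof.* Let $k^*$ minimise $R(k)$, and put
$$T_j=\sum_{i\le j}(z_i^2-1),\qquad G_j=\varepsilon'(M_{k^*}-M_j)f,\qquad A=\|\varepsilon\|_n^2+2\varepsilon'(f-M_{k^*}f).$$
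Direct expansion gives
$$\begin{aligned}
R(j,\ell)&=v^2B(j)+(1-v^2)B(\ell)+j+(1-v)^2(\ell-j),\\
L(j,\ell)-R(j,\ell)&=T_j+(1-v)^2(T_\ell-T_j)-2v(1-v)(G_j-G_\ell),\\
C(j,\ell)-A-R(j,\ell)&=v^2(2G_j-T_j)+(1-v^2)(2G_\ell-T_\ell).
\end{aligned}$$

Since $E\exp\{\lambda(z_1^2-1)\}\le\exp(2\lambda^2)$ for $|\lambda|\le1/4$, the processes $\exp\{\eta(\pm T_j-\eta j)/2\}$ are supermartingales. As $j$ moves away from $k^*$ in either direction, $\exp[2\eta\{\pm G_j-\eta\,\mathrm{var}(G_j)\}]$ are martingales. Also $j\le R(j)$ and $\mathrm{var}(G_j)=|B(j)-B(k^*)|\le R(j)$. By the maximal inequality for nonnegative supermartingales,
$$\xi_0=\max_j\{\max(|T_j|,|G_j|)-\eta R(j)\}_+$$
satisfies $\mathrm{pr}(\xi_0>x)\le2e^{-\eta x/2}+4e^{-2\eta x}$. Thus $E\xi_0\le6/\eta$.

If $v=0$, only the terms indexed by $\ell$ remain, and $R(j,\ell)=R(\ell)$. If $0<v<1$, both $R(j)$ and $R(\ell)$ are at most $\{v^{-2}+(1-v)^{-2}\}R(j,\ell)$. In either case both errors are at most a constant, depending on $v$, times $\eta R(j,\ell)+\xi_0$. Rescaling $\eta$ completes the proof. □

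When $R_n^*\to\infty$, take $v=0$ and $\eta=(R_n^*)^{-1/2}/2$. Then, uniformly in $k\le K_n$,
$$L(k)=R(k)\{1+o_p(1)\},\qquad C(k)-A=R(k)\{1+o_p(1)\}.\tag{A3}$$

*Proof of Theorems* 2(i) *and* 4(i). Add $b$ to the right-hand side of (8). The case $v=0$ is then $\delta(\rho,b)$, so the risk bounds can be proved together.

The AIC choice $\hat k_A$ satisfies the condition defining $\hat\ell$. Hence $\hat\ell\le\hat k_A$ and
$$C(\hat\jmath,\hat\ell)\le C(\hat k_A)+(\rho-1)\hat k_A+b\le C(k^*)+(\rho-1)R(\hat k_A)+b.$$
Write $H=(1+\eta)R^*+2\xi$. Lemma A3 gives
$$(1-\eta)R(\hat k_A)\le H,\qquad(1-\eta)R(\hat\jmath,\hat\ell)\le H+(\rho-1)R(\hat k_A)+b .$$
Therefore $R(\hat\jmath,\hat\ell)\le(\rho H+b)/(1-\eta)^2$. Applying the lemma once more,
$$L(\hat\jmath,\hat\ell)\le(1+16\eta)(\rho R^*+b)+13\rho\xi .$$
The choice $\eta=(\rho R^*+b)^{-1/2}/2$ proves (3) and its analogue for the combining method. Both imply $\rho$-efficiency when $b$ is fixed and $R_n^*\to\infty$.

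Now let $g$ have order $k$, so that $y_i=z_i$ for $i>k$. We may suppose that $k\le\ell<K_n$. Put
$$d=\ell-k,\qquad S=\sum_{k<i\le\ell}z_i^2,\qquad V_j=\max_{j\le m\le K_n}\sum_{j<i\le m}(z_i^2-\rho-1).$$
Equation (1) says that $E\exp\{p(z_1^2-\rho-1)/2\}=1$. The maximal inequality therefore gives
$$\mathrm{pr}(V_\ell>x)\le e^{-px/2}\quad(x\in\mathbb R).\tag{A4}$$
Moreover, $V_\ell$ is independent of $S$.

For $\delta(\rho,b)$, the event $\hat k>\ell$ implies $V_j>(\rho-1)j+b\ge0$ for all $k\le j\le\ell$. Since $V_j=\max(0,z_{j+1}^2-\rho-1+V_{j+1})$, it follows that
$$V_k=S-(\rho+1)d+V_\ell .$$
The inequalities for $j=k$ and $j=\ell$ together yield
$$V_\ell>(\rho-1)\ell+b+(2d-S)_+ .$$
Using (A4) and $p>1/2$, we obtain
$$\mathrm{pr}_g(\hat k>\ell)\le e^{-\beta\ell-pb/2}\,Ee^{(S-2d)/4}=e^{-\beta\ell-pb/2-\gamma_0d},$$
which is (4).

For the combining method, the event $\hat\ell>\ell$ implies $C(k,\ell)>C(m)+(\rho-1)m$ for some $m\ge\ell$. This gives
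$$V_\ell>(\rho-1)\ell+2vd-v^2S .$$
Our choice of $v$ satisfies $pv=t$ and $1-pv^2=v$. By (A4),
$$E_g\Big(\sum_{j>\ell}W_j\Big)\le\mathrm{pr}_g(\hat\ell>\ell)\le e^{-\beta\ell-pvd}(1-pv^2)^{-d/2}=e^{-\beta\ell-\gamma_1d}.\qquad\square$$

*Proof of Theorems* 2(ii) *and* 4(ii). We add to $g$ a random signal in two blocks. It forces a $\rho$-efficient procedure to go beyond order $\ell$, and a change of measure then bounds the chance that noise alone has the same effect.

Let $I(x)=\{x-\log(1+x)\}/2$, the Kullback–Leibler divergence of $N(0,1+x)$ from $N(0,1)$. Put $\tau=p/(1-p)$. By (1), $\log(1+\tau)=(1+\rho)p$, so
$$I(\tau)=p(\tau-\rho)/2 .$$
In particular, $\tau>\rho$.

For selection set $t_0=q=1$. For combining set $t_0=t$ and $q=t/(1+t)$. In both cases let
$$\eta=\epsilon/4,\qquad s=\frac{\rho-q+4\eta}{\tau-\rho},\qquad c=\rho+\frac{\eta}{1+s}.$$
Then
$$c(1+s)=q+s\tau-3\eta,\qquad sI(\tau)=\beta+p(1-q)/2+2p\eta.\tag{A5}$$

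Let $g$, of finite order $k$, lie in the interior of $\mathcal E(c,N)$. Fix $\ell\ge k$ and put $m=\ell+\lceil s\ell\rceil$. Draw independent coefficients
$$\theta_i\sim N(0,t_0)\quad(k<i\le\ell),\qquad\theta_i\sim N(0,\tau)\quad(\ell<i\le m).$$
Let $h_n\in\mathcal F_m$ have vector of values $\sum_{k<i\le m}\theta_iu_i$, and generate the data from $f_n=g+h_n$. Write $Q_n$ for the joint law.

For each fixed value of the coefficients, $\|h_n\|\to0$ by (A1), so $f_n\in\mathcal E(c,N)$ eventually. Also $R_n^*(f_n)\le m$. By Fatou's lemma,
$$\liminf_nQ_n(\|\hat f-f_n\|_n^2\le cm)\ge1/N,\qquad\text{where}\quad cm\le(q+s\tau-3\eta)\ell+c.\tag{A6}$$

Let $\Lambda$ be the log likelihood ratio of the marginal law of $Y$ under $Q_n$ to its law under $g$. Under $Q_n$, it is a sum of $m-k$ independent terms, with total mean $(\ell-k)I(t_0)+(m-\ell)I(\tau)$ and total variance $\{(\ell-k)t_0^2+(m-\ell)\tau^2\}/2$. Put
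$$\Lambda_0=(\ell-k)I(t_0)+\{\beta+p(1-q)/2+3\eta\}\ell .$$
By (A5) and Chebyshev's inequality, $Q_n(\Lambda>\Lambda_0)\le c'/\ell$. Here and below, $c'$ depends only on $\rho$ and $\epsilon$. Hence, for any event $D$ determined by the data and the randomisation,
$$\mathrm{pr}_g(D)\ge e^{-\Lambda_0}\{Q_n(D)-c'/\ell\}.\tag{A7}$$

Consider selection first. If $j<k$, the loss of model $j$ at $f_n$ is at least $\|g-M_{k-1}g\|_n^2$, which tends to infinity. If $k\le j\le\ell$, the loss is
$$\sum_{i\le j}z_i^2+\sum_{j<i\le m}\theta_i^2,$$
with mean $\ell+\tau(m-\ell)\ge(1+s\tau)\ell$. By Kolmogorov's maximal inequality, these losses all exceed $cm$ outside an event of probability at most $c'/\ell$. Thus (A6) gives $\liminf_nQ_n(\hat k>\ell)\ge1/N-c'/\ell$. Since $I(1)=\gamma_0$, (A7) yields
$$\liminf_n\mathrm{pr}_g(\hat k>\ell)\ge(1/N-2c'/\ell)\exp\{-\gamma_0(\ell-k)-(\beta+3\eta)\ell\}.$$
The first factor is at least $e^{-\eta\ell}$ for all $\ell$ greater than some $k_N$. So (5) holds with
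$$U=\bigcup_N\{\operatorname{int}\mathcal E(c,N)\setminus\mathcal F_{k_N}\}.$$
This set is open, and it is dense by Lemma A1.

Now consider combining, with $g$ fixed and $\ell$ large. Given the data and the randomisation, the $\theta_i$ with $k<i\le\ell$ are independent normal variables of variance $q$. The loss of any estimator in these coordinates is therefore stochastically at least $q\chi^2_{\ell-k}$.

If $\sum_{j>\ell}W_j\le\omega$, then $|u_i'\hat f|\le\omega|y_i|$ for $i>\ell$. The loss in the second block is then at least
$$\Big\{\Big(\sum_{\ell<i\le m}\theta_i^2\Big)^{1/2}-\omega\Big(\sum_{\ell<i\le m}y_i^2\Big)^{1/2}\Big\}_+^2 .$$
Choose $\omega>0$ small, depending only on $\rho$ and $\epsilon$. By the law of large numbers, the loss in the first block exceeds $(q-\eta)\ell$ and the last display exceeds $(s\tau-\eta)\ell$, with probability tending to one as $\ell\to\infty$, uniformly in $n$. The sum of these two bounds exceeds $cm$ for large $\ell$.

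It follows from (A6) that $\liminf_nQ_n(\sum_{j>\ell}W_j>\omega)\ge1/N-o(1)$ as $\ell\to\infty$. Also
$$I(t)+p(1-q)/2=I(t)+t/2=\gamma_1 .$$
Hence (A7) gives
$$\liminf_nE_g\Big(\sum_{j>\ell}W_j\Big)\ge\omega\{1/N-o(1)\}\exp\{-(\gamma_1+\beta+3\eta)\ell\}.$$
This proves the claim with $U=\bigcup_N\operatorname{int}\mathcal E(c,N)$. □

*Proof of Theorem* 3. By (4), the rule $\delta(1,b_n)$ has $\mathrm{pr}_g(\hat k>k)\le e^{-p(1)b_n/2}$ for every $g\in\mathcal F_k$. By (3), its risk is $o(n)$ at every $f$. If $f\notin\mathcal F_k$, every model $j\le k$ has loss at least $B_n(k)$, and $\liminf_nB_n(k)/n>0$. Thus, for this rule,
$$\mathrm{pr}_f(\hat k\le k)\to1\ \text{ if }f\in\mathcal F_k,\qquad\mathrm{pr}_f(\hat k\le k)\to0\ \text{ if }f\notin\mathcal F_k.\tag{A8}$$
This proves (i), and also justifies the example in Remark 6.

Next let $\hat k$ be any locally uniformly consistent rule. For a positive integer $r$, define
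$$\alpha_n(r)=\sup\{\mathrm{pr}_f(\hat k>k):\ k\le r,\ \|f\|\le r,\ B_n(k)\le r\}.$$
For such $f$ and $k$, let $g\in\mathcal F_k$ have vector of values $M_kf$. By (A1), $\|g\|$ is bounded in terms of $r$ for large $n$, and $\|f-g\|_n^2\le r$. So (A2) and Definition 2 give $\alpha_n(r)\to0$. Choose integers $a_n\to\infty$ so slowly that $\alpha_n(a_n)\to0$.

Suppose that the rule is $\rho$-efficient at $f$, and write $k_n=k_n(a_n)$. When $R_n^*>a_n$, the ratio in (6) equals one. Along the remaining $n$, we have $k_n\le a_n$ and $B_n(k_n)\le a_n$, so $\hat k\le k_n$ with probability tending to one. On that event $R(\hat k)\ge R(k_n)$, by the definition of $k_n$. By (A3), $\rho$-efficiency forces the inequality in (6). This proves necessity in (ii), with a sequence $a_n$ that depends only on the rule.

Conversely, given $a_n\to\infty$, let $b_n=\min(a_n,n)^{1/2}$ and let $\hat k$ be chosen by $\delta(1,b_n)$. Suppose that $f$ satisfies the inequality in (6). By (A3),
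$$R(\hat k)\le\{1+o_p(1)\}(R_n^*+b_n).$$
Along those $n$ with $R_n^*\ge a_n/2$, this bound is $\{1+o_p(1)\}R_n^*$.

Along the other $n$, it gives $R(\hat k)\le a_n$, and hence $\hat k\ge k_n$, with probability tending to one. If $\hat k>k_n$, then
$$C(k_n)>\min_kC(k)+b_n\ge C(\hat k).$$
So $C(\hat k)\le C(k_n)$ whenever $\hat k\ge k_n$. By (A3), $L(\hat k)\le\{1+o_p(1)\}R(k_n)$, and the rule is $\rho$-efficient at $f$. This proves sufficiency in (ii). Applying it to the sequence $a_n$ from the necessity argument proves (iii). □

*Proof of Theorem* 5. In each case we check the hypothesis of Lemma A2 for a nonempty open set $U$.

For (i), take $g\in U$ of finite order $k$. Under $g$, $u_{k+1}'\hat f=z_{k+1}\sum_{j>k}W_j\to0$ in probability, and $G=\{g\}$ suffices.

For (ii), let $\Pi$ be the prior and choose $k$ with $\Pi(U\cap\mathcal F_k)>0$. Let $w(Y)$ be the posterior probability of $\mathcal F_k$. Under the joint law of $f$ and $Y$,
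$$\int_{\mathcal F_k}E_g\{1-w(Y)\}\,d\Pi(g)=E[w(Y)\{1-w(Y)\}].$$
The right-hand side is the Bayes risk for estimating the indicator of $\mathcal F_k$ under squared error. It tends to zero by (A8) and dominated convergence. Hence there are a subsequence and a point $g\in U\cap\mathcal F_k$ such that $w(Y)\to1$ in probability under $g$ along that subsequence. By (A2), the same holds for $w(Y\pm u_{k+1})$.

Since $u_{k+1}$ is orthogonal to $\mathcal F_k$, the function $\psi(x)=-\log w(Y+xu_{k+1})$ satisfies
$$\psi(x)=\log\int e^{(Y+xu_{k+1})'f-\|f\|_n^2/2}\,d\Pi(f)-\log\int_{\mathcal F_k}e^{Y'f-\|f\|_n^2/2}\,d\Pi(f).$$
It is convex and nonnegative, and $\psi'(0)=u_{k+1}'\hat f$. Therefore
$$|u_{k+1}'\hat f|\le\max\{\psi(1),\psi(-1)\}\to0$$
in probability along the subsequence. Again $G=\{g\}$ suffices.

For (iii), choose $k$ with $U\cap\mathcal F_k$ nonempty, and fix $\epsilon>0$. The sets
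$$\{g\in\mathcal F_k:\ E_g\|\hat f-g\|_n^2\le k+\epsilon/2\text{ for all }n\ge N\}$$
are closed by Fatou's lemma, and they cover $\mathcal F_k$. By Baire's theorem, one of them contains a closed ball $G$ of $\mathcal F_k$ lying in $U$.

By (A1), the vectors $(u_1'g,\ldots,u_k'g)$, $g\in G$, fill a set containing a cube whose side tends to infinity. The minimax risk for a $k$-dimensional normal mean with identity covariance on such cubes tends to $k$; this follows by taking product priors in the one-dimensional result of Bickel (1981). So, for large $n$, some $g_n\in G$ has $E_{g_n}\|M_k\hat f-g_n\|_n^2\ge k-\epsilon/2$. By orthogonality, $E_{g_n}(u_{k+1}'\hat f)^2\le\epsilon$. Markov's inequality completes the verification. □

*Proof of Theorem* 6. For positive integers $c$ and $N$, consider the set of $\theta\in\Theta$ such that
$$P_{n,\theta}\Big\{L(\theta,\hat\theta_{\hat k})\le c\min_kL(\theta,\hat\theta_k)\Big\}\ge1/N\quad\text{for all }n\ge N.$$
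It is relatively closed, as in Lemma A1, and it suffices to show that its interior is empty.

If not, the interior contains a point $g$ of finite order $k$. It then contains $\theta_n=g+\lambda\varphi/\sqrt n$ for each $\lambda>0$ and all large $n$. By consistency and contiguity, $P_{n,\theta_n}(\hat k=k)\to1$. Assumption 2(ii) now gives
$$1/N\le\limsup_nP_{n,\theta_n}\{nL(\theta_n,\hat\theta_{k+1})\ge c_g\lambda^2/c\}.$$
By Assumption 2(iii), the right-hand side tends to zero as $\lambda\to\infty$, a contradiction. □
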